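\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{definition}[propo]{Definition}
\newtheorem{theorem}[propo]{Theorem}
\newtheorem{fact}[propo]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[propo]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\def\reals{{\mathbb R}}
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\x{\mathbf{x}}

\title{A Short Proof that Trimmed Maximum Likelihood Estimation\\ is Robust in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of generalized linear models from adversarially corrupted labels. Awasthi, Das, Kong and Sen showed that the \emph{iterative trimmed maximum likelihood estimator} has near-optimal error in Gaussian, Poisson and Binomial regression and in a class of smooth models. We give one short proof for all four cases, with the same algorithm, parameters, sample sizes and iteration bounds. The proof compares the loss of the output directly with the loss of the true coefficient. It removes an assumption on the base density, and it extends to corrupted covariates.
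\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), the label $y$ attached to a covariate $\x$ has density $c(y)\exp(y\theta-b(\theta))$, where $\theta=\langle\beta^*,\x\rangle$. The usual estimate of $\beta^*$ maximizes the likelihood, and a few wrong labels can ruin it. A common remedy is to alternate between discarding the least likely points and refitting on the others. Awasthi, Das, Kong and Sen~\cite{ADKS} proved the following guarantee for this procedure.

\begin{theorem}[Informal Theorem; Theorem 1.1 of \cite{ADKS}]\label{thm:informal}
Draw $n=\Omega(d/\eps^2)$ samples from a GLM with sub-Gaussian covariates in $\reals^d$, and let an adversary change $\eps n$ labels. With high probability, the $\ell_2$ error of the iterative trimmed maximum likelihood estimator is
\begin{itemize}
\item $O(\sigma\eps\log(1/\eps))$ in Gaussian regression with noise variance $\sigma^2$;
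\item $\eps\exp(O(\sqrt{\log(1/\eps)}))$ in Poisson regression;
\item $O(\eps\sqrt{\log(m/\eps)\log(1/\eps)/m})$ in Binomial regression with $m$ trials;
\item $O(\eps\log(1/\eps))$ when $b'(0)=0$ and $b''$ lies between two positive constants.
\end{itemize}
\end{theorem}

The Poisson rate is printed in \cite{ADKS} in two forms. The main text has $\eps\exp(\sqrt{\log(1/\eps)})$, and the restatement that is proved there (Theorem A.3) has a constant in the exponent. We prove the second form. Appendix~\ref{app:exponent} shows that the constant cannot be omitted.

Our contribution is a simpler proof of Theorem~\ref{thm:informal}. The original proof shows that the output is approximately stationary, which takes a separate Hessian analysis in the Poisson case. Then, model by model, it bounds the likelihood of the retained outliers and converts this into a bound on their residuals, using Stirling-type proxy functions for the discrete models. Three observations replace these steps.
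\begin{enumerate}
\item The stopping rule says that, on the retained points, $\beta^*$ fits hardly better than the output. This inequality is enough, so stationary points are not needed.
\item In the Poisson and smooth models, the initial removal of the largest labels already controls the outliers. Their likelihood plays no part in the error bound. In particular, the hypothesis on $c(y)$ in \cite[Theorem 4.5]{ADKS} can be dropped.
\item In the Gaussian and Binomial models, the square root of the loss, suitably scaled, dominates the residual and is Lipschitz. The triangle inequality then controls the outliers.
\end{enumerate}
The only theorem we import for this proof is the textbook bound on the singular values of a sub-Gaussian matrix. The argument also gives the second result of \cite{ADKS}, where, as in that paper, a known covariate filter is used as a black box.

\begin{theorem}[Informal Theorem; Theorem 1.2 of \cite{ADKS}]
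If the covariance is known and the covariates are filtered first, the same rates hold when the adversary changes both covariates and labels.
\end{theorem}

\noindent\textbf{Outline of the paper.} Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelims} fixes the setting. Section~\ref{sec:label} states and proves the main theorem, and Section~\ref{sec:sample} treats corrupted covariates. Appendix~\ref{app:resilience} proves the concentration bounds for the clean sample.

\section{Related Work}\label{sec:related}

The closest work is \cite{ADKS}, whose stationary point framework follows Chen, Koehler, Moitra and Yau~\cite{CKMY}. We know of no other proof of Theorem~\ref{thm:informal}. We keep several ideas from \cite{ADKS}: splitting the retained set into clean and corrupted points, applying Cauchy--Schwarz to the corrupted part, obtaining curvature by ignoring points with large $|\theta|$, and using moments of order $\sqrt{\log(1/\eps)}$ in the Poisson case.

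Exchanging retained outliers for discarded clean points is standard in the analysis of iterative thresholding, as are spectral bounds over all small subsets \cite{BJK,SS}. Such bounds are forms of resilience~\cite{SCV}. Comparing an estimator's loss with that of the truth is the classical ``basic inequality'' of M-estimation~\cite{vdG}. Lemma~\ref{lem:root} is the self-bounding property of smooth nonnegative losses, which we take from Srebro, Sridharan and Tewari~\cite{SST}. What is new here is that these tools suffice for the theorem.

Filtering the covariates before running a label-robust estimator is due to Pensia, Jog and Loh~\cite{PJL}. A different, reweighting algorithm for GLMs with corrupted labels is studied in \cite{MDK}.

\section{Preliminaries}\label{sec:prelims}

\begin{definition}[Generalized linear model]
Given $\x$, the label has density $f(y|\theta)=c(y)\exp(y\theta-b(\theta))$ with respect to a fixed measure, where $\theta=\langle\beta^*,\x\rangle$. Its mean is $b'(\theta)$. The loss $\ell(y,\theta)=-\log f(y|\theta)$ is convex in $\theta$, with derivative $b'(\theta)-y$. We consider four models, each with a scale $V$.
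\begin{itemize}
\item \textbf{Gaussian:} $b(\theta)=V\theta^2/2$, with $V=1/\sigma^2$.
\item \textbf{Poisson:} $b(\theta)=e^\theta$ and $c(y)=1/y!$, with $V=1$.
\item \textbf{Binomial:} $b(\theta)=m\log(1+e^\theta)$ and $c(y)=\binom my$, with $V=m$.
\item \textbf{Smooth:} $b'(0)=0$ and $0<C_0\le b''\le C_1$, with $V=C_1$.
\end{itemize}
\end{definition}

In the Gaussian model we have divided the $N(\theta,\sigma^2)$ labels by $\sigma^2$. We also drop the additive constant in its loss, so that $\ell(y,\theta)=(y-V\theta)^2/(2V)$. Neither change affects the algorithm. Thus $b''\le V$ except in the Poisson model, and $\ell\ge0$ except possibly in the smooth model.

\begin{definition}[Sub-Gaussian design]
The covariates $\x_1,\dots,\x_n\in\reals^d$ are i.i.d., with mean zero, identity covariance and sub-Gaussian norm at most $K$. They form the rows of the matrix $X$.
\end{definition}

\begin{definition}[Corruption model]
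Let $y_1^\circ,\dots,y_n^\circ$ be the clean labels. After seeing the whole sample, an adversary picks $E\subset[n]$ with $|E|\le\eps_cn$. Under \textbf{label corruption} it replaces the labels in $E$ arbitrarily. Under \textbf{sample corruption} it also replaces the covariates in $E$. We write $y_i$ for the observed labels and $T=[n]\setminus E$.
\end{definition}

As in \cite{ADKS}, we assume that $\|\beta^*\|\le R_0$ for a constant $R_0$, that the trimming level $\eps$ is below a small constant, and that $\eps n$ is an integer. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $K,R_0,C_0,C_1$. For $S,Q\subset[n]$ and $z\in\reals^n$, put
\[
k=\eps n,\qquad \lambda=\log(1/\eps),\qquad
L_S(\beta)=\sum_{i\in S}\ell(y_i,\langle\beta,\x_i\rangle),\qquad
\|z\|_Q=\Big(\sum_{i\in Q}z_i^2\Big)^{1/2}.
\]

\section{Label Corruption}\label{sec:label}

\subsection{Algorithm}

Algorithm~\ref{alg} is Algorithm 1 of \cite{ADKS}. Ties are broken arbitrarily. A label with $c(y)=0$ has infinite loss. There are at most $k$ such labels, so no $S_t$ contains one. We call $\beta$ \emph{feasible} if $\|\beta\|\le R$.

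\begin{algorithm}[ht]
\caption{Iterative trimmed maximum likelihood, with parameters $\eps,\eta,R$}\label{alg}
Obtain $S_0$ from $[n]$ by deleting the $k$ indices with largest $|y_i|$, and set $\beta_1=0$\;
\For{$t=1,2,\dots$}{
Obtain $S_t$ from $S_0$ by deleting the $k$ indices with largest loss at $\beta_t$\;
$\beta_{t+1}\gets\argmin_{\|\beta\|\le R}L_{S_t}(\beta)$\;
\lIf{$L_{S_t}(\beta_{t+1})>L_{S_t}(\beta_t)-n\eta$}{return $\hat\beta=\beta_t$}
}
\end{algorithm}

\begin{theorem}[Label corruption]\label{thm:main}
Let $\eps_c\le\eps$, $0<\eta\le\eps^2$ and $n\ge C(d+\log(1/\delta))/\eps^2$, where $C$ is a large constant and $\delta=0.01$ in the Poisson model. Take $R=\infty$ in the Gaussian and smooth models, and $R=R_0$ in the other two. With probability at least $1-\delta$, Algorithm~\ref{alg} stops within $O((1+V)/\eta)$ rounds and
\[
\|\hat\beta-\beta^*\|\lesssim \eps\rho\sqrt\lambda/V,
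\]
where $\rho\ge\sqrt V$ is given in the table below.
\end{theorem}

\begin{center}
\begin{tabular}{lllll}
\toprule
Model & $\rho$ & Order of the error & $(\eps,\eta)$ in \cite{ADKS} & Rounds for this choice\\
\midrule
Gaussian & $\sqrt{V\lambda}$ & $\sigma\eps\lambda$ & $(\eps_c,\ \eps_c^2)$ & $O((1+\sigma^{-2})/\eps_c^2)$\\
Poisson & $e^{O(\sqrt\lambda)}$ & $\eps e^{O(\sqrt\lambda)}$ & $(2\eps_c,\ \eps_c^2/(dn))$ & $O(dn/\eps_c^2)$\\
Binomial & $\sqrt{m\log(m/\eps)}$ & $\eps\sqrt{\lambda\log(m/\eps)/m}$ & $(\eps_c,\ \eps_c^2/m)$ & $O(m^2/\eps_c^2)$\\
Smooth & $\sqrt{V\lambda}$ & $\eps\lambda$ & $(\eps_c,\ \eps_c^2)$ & $O(1/\eps_c^2)$\\
\bottomrule
\end{tabular}
\end{center}

The four rows give Theorems 4.2--4.5 of \cite{ADKS}, the formal versions of Theorem~\ref{thm:informal}. Three of the iteration bounds are printed there without a leading constant, and Remark~\ref{rem:rounds} recovers them in that form.

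\subsection{Proof Sketch}

We show that any $\beta$ far from $\beta^*$ has a larger loss than $\beta^*$, even on the set that $\beta$ itself selects. Let $\Delta=\beta-\beta^*$. The clean points favor $\beta^*$ by order $Vn\|\Delta\|^2$, up to a noise term linear in $\|\Delta\|$. By convexity, the amount by which the retained outliers can favor $\beta$ is controlled by their residuals at $\beta^*$. These residuals are small, because each retained outlier was preferred to a discarded clean point.

\subsection{Proof for All Four Models}

We start with two elementary lemmas. The first applies to both deletion steps of the algorithm.

\begin{lemma}[Exchange]\label{lem:exchange}
From a subset of $[n]$, delete the $k$ indices with the largest scores $s_i\ge0$. For any set $B\subset E$ of surviving indices, there is $Q\subset T$ with $|Q|=|B|$ and $\|s\|_B\le\|s\|_Q$.
\end{lemma}
\begin{proof}
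Since $|E|\le k$, at most $k-|B|$ deleted indices are corrupted, so at least $|B|$ are clean. Each of them scores at least as high as every survivor.
\end{proof}

\begin{lemma}[Square root of the loss]\label{lem:root}
In the Gaussian and Binomial models, let $r(y,\theta)=\sqrt{2V\ell(y,\theta)}$ for $y$ in the support. Then $|y-b'(\theta)|\le r(y,\theta)$, and $r$ is $V$-Lipschitz in $\theta$.
\end{lemma}
\begin{proof}
Fix $y$. Since $\ell\ge0$ and $\ell''\le V$, we have $0\le\ell(\theta-\ell'(\theta)/V)\le\ell(\theta)-\ell'(\theta)^2/(2V)$. So $|\ell'|\le r$, and $|r'|=V|\ell'|/r\le V$ wherever $r>0$.
\end{proof}

Write $\theta_i^*=\langle\beta^*,\x_i\rangle$, $\mu_i=b'(\theta_i^*)$ and $\xi_i=y_i^\circ-\mu_i$. The clean noise satisfies $|\xi_i|\le a_i$, where
\[
a_i=r(y_i^\circ,\theta_i^*)\quad\text{(Gaussian, Binomial)},\qquad
a_i=|y_i^\circ|+|\mu_i|\quad\text{(Poisson, smooth)}.
\]
All the probability is in the next statement, which involves neither the adversary nor the algorithm. It is proved in Appendix~\ref{app:resilience}.

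\begin{propo}[Resilience of the clean sample]\label{prop:res}
With probability at least $1-\delta$:
\begin{itemize}
\item[(a)] For every unit vector $v$, we have $\|Xv\|^2=n\pm O(k)$, and $\|Xv\|_Q^2\lesssim n\gamma\log(e/\gamma)$ whenever $\eps\le\gamma\le1$ and $|Q|\le\gamma n$.
\item[(b)] $\|X^\top\xi\|\lesssim k\sqrt V$.
\item[(c)] $\|a\|_Q\lesssim\rho\sqrt k$ whenever $|Q|\le k$.
\item[(d)] $\|y^\circ\|^2\lesssim n(V+V^2)$.
\end{itemize}
\end{propo}

We work on this event from now on. By (a) and (c), every set $Q$ of size $O(k)$ and every $v\in\reals^d$ satisfy
\begin{equation}\label{eq:small}
\|Xv\|_Q\lesssim\sqrt{k\lambda}\,\|v\|,\qquad \|\xi\|_Q\le\|a\|_Q\lesssim\rho\sqrt k .
\end{equation}
When $R=\infty$, (a) also makes each $L_{S_t}$ strongly convex, so its minimizer exists. Given a feasible $\beta$, write $\Delta=\beta-\beta^*$, $\theta=X\beta$ and $u=X\Delta=\theta-\theta^*$.

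\begin{lemma}[Clean points]\label{lem:clean}
There is a constant $\kappa>0$ such that, for every feasible $\beta$ and every $G\subset T$ whose complement $G^c=[n]\setminus G$ has size $O(k)$,
\[
L_G(\beta)-L_G(\beta^*)\ge\kappa Vn\|\Delta\|^2-O(\rho k\sqrt\lambda\,\|\Delta\|).
\]
\end{lemma}
\begin{proof}
By Taylor's theorem the left side is $\frac12\sum_Gb''(\tilde\theta_i)u_i^2-\sum_G\xi_iu_i$, with $\tilde\theta_i$ between $\theta_i^*$ and $\theta_i$. By (b) and \eqref{eq:small},
\[
\Big|\sum_{i\in G}\xi_iu_i\Big|\le\|X^\top\xi\|\,\|\Delta\|+\|\xi\|_{G^c}\|u\|_{G^c}\lesssim\rho k\sqrt\lambda\,\|\Delta\|.
\]
By (a), there is a constant $\gamma>0$ such that $\sum u_i^2\ge n\|\Delta\|^2/2$ even after any $\gamma n$ terms are dropped. Since $|G^c|\le\gamma n/2$ for small $\eps$, it suffices to show that $b''(\tilde\theta_i)\gtrsim V$ for all but $\gamma n/2$ indices. This is automatic in the Gaussian and smooth models. In the other two, $b''/V$ is a fixed positive continuous function. Moreover $\sum\tilde\theta_i^2\le\|\theta\|^2+\|\theta^*\|^2\le4nR_0^2$, so all but $\gamma n/2$ indices have $\tilde\theta_i^2\le8R_0^2/\gamma$.
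\end{proof}

\begin{lemma}[Corrupted points]\label{lem:bad}
In any round $t$, the vector $\beta=\beta_t$ and the set $B=S_t\cap E$ satisfy
\[
L_B(\beta^*)-L_B(\beta)\lesssim\rho k\sqrt\lambda\,\|\Delta\|+Vk\lambda\|\Delta\|^2.
\]
\end{lemma}
\begin{proof}
By convexity the left side is at most $\sum_B(y_i-\mu_i)u_i\le\|y-\mu\|_B\|u\|_B$. In the Poisson and smooth models, apply Lemma~\ref{lem:exchange} to the first deletion, with scores $|y_i|$. This gives
\[
\|y-\mu\|_B\le\|y\|_Q+\|\mu\|_B\le\|a\|_Q+\|a\|_B.
\]
In the Gaussian and Binomial models, apply it to the second deletion, with scores $s_i=r(y_i,\theta_i)$. Lemma~\ref{lem:root} gives $|y_i-\mu_i|\le s_i+V|u_i|$ on $B$ and $s_i\le a_i+V|u_i|$ on $Q$. Hence
\[
\|y-\mu\|_B\le\|s\|_Q+V\|u\|_B\le\|a\|_Q+V\|u\|_Q+V\|u\|_B .
\]
In both cases $|Q|=|B|\le k$, and \eqref{eq:small} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
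\textbf{Error.} Combine Lemma~\ref{lem:bad} with Lemma~\ref{lem:clean} for $G=S_t\cap T$, which omits at most $3k$ indices. As $k\lambda/n=\eps\lambda$ is small, every round satisfies
\begin{equation}\label{eq:key}
L_{S_t}(\beta_t)-L_{S_t}(\beta^*)\ge\tfrac\kappa2Vn\|\Delta\|^2-O(\rho k\sqrt\lambda\,\|\Delta\|),\qquad\Delta=\beta_t-\beta^*.
\end{equation}
If the algorithm stops in round $t$, the left side is less than $n\eta\le n\eps^2$, because $\beta^*$ is feasible. Therefore $\|\Delta\|\lesssim\eps\rho\sqrt\lambda/V+\eps/\sqrt V$, and the first term dominates.

\textbf{Number of rounds.} Let $F_t=L_{S_t}(\beta_t)$. If round $t$ does not stop, then $F_{t+1}\le L_{S_t}(\beta_{t+1})\le F_t-n\eta$. So if round $t$ is reached, then, with $\theta=X\beta_t$,
\begin{equation}\label{eq:rounds}
(t-1)n\eta\le F_1-F_t\le L_{S_t}(0)-L_{S_t}(\beta_t)=\sum_{i\in S_t}\big(y_i\theta_i-b(\theta_i)+b(0)\big).
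\end{equation}
Maximizing over $\theta_i$ bounds the summand by $O(y_i^2/V)$ in the Gaussian and smooth models, by $y_i\log y_i-y_i+1\le 1+y_i^2$ in the Poisson model, and by $m\log2$ in the Binomial model. In all cases this is $O(V+y_i^2/V)$. The choice of $S_0$ gives $\|y\|_{S_0}\le\|y\|_T\le\|y^\circ\|$, so by (d) the sum is $O(n(1+V))$.
\end{proof}

\begin{remark}[Iteration bounds without constants]\label{rem:rounds}
Take $(\eps,\eta)$ as in the table, with $\eps_c$ small. In the smooth model, $O(1/\eps_c^2)$ is at most $\log(1/\eps_c)/\eps_c^2$. In the Binomial model, \eqref{eq:rounds} gives $t\le1+m\log2/\eta\le m^2/\eps_c^2$. In the Poisson model, let $t\ge2$. Then $F_2\le L_{S_1}(\beta^*)$, \eqref{eq:key} and $\ell\ge0$ give
\[
(t-2)n\eta\le F_2-F_t\le L_{S_1\setminus S_t}(\beta^*)+O(n\eps^2\rho^2\lambda).
\]
The set $S_1\setminus S_t$ has at most $k$ points, each with loss at most $\mu_i+(\theta_i^*)^2+2y_i^2$. By \eqref{eq:small} and Lemma~\ref{lem:exchange} for the first deletion, the right side is $O(k\rho^2)\le n/2$. Hence $t\le2+1/(2\eta)\le dn/\eps_c^2$.
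\end{remark}

\section{Result for Sample Corruption Model}\label{sec:sample}

Now $X$ denotes the observed covariates and $X^\circ$ the clean ones, to which Proposition~\ref{prop:res} applies. Following \cite{PJL,ADKS}, we first run a filter that returns $U\subset[n]$ with
\begin{equation}\label{eq:filter}
|U|\ge n-O(k),\qquad \|Xv\|_U^2\le n+O(k\lambda)\quad\text{for every unit vector }v.
\end{equation}
We then run Algorithm~\ref{alg} on $U$, keeping the deletion count $k$ and the threshold $n\eta$.

Any filter satisfying \eqref{eq:filter} will do. The one used in \cite{ADKS} is from \cite{DHL}. A precise guarantee is the following result of Diakonikolas and Kane, as stated in \cite[Theorem 2.3]{PJL}. Call a point set \emph{$(\alpha,\tau)$-stable} if every subset with at least a $1-\alpha$ fraction of its points has mean of norm at most $\tau$ and second moment matrix within $\tau^2/\alpha$ of $I$ in spectral norm. Given an $\eps$-corruption of a $(C\eps,\tau)$-stable set, with $C$ a large constant, an efficient algorithm finds a $(\Theta(\eps),O(\tau))$-stable subset of size $n-O(k)$, with probability $1-O(e^{-\Omega(k)})$. Our clean covariates are stable with $\tau=O(\eps\sqrt\lambda)$. This follows from (a), Cauchy--Schwarz, and the bound $\|\sum_i\x_i^\circ\|\lesssim k$, which the net argument for (b) also proves. So \eqref{eq:filter} holds with high probability.

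\begin{theorem}[Sample corruption]\label{thm:sample}
Take the parameters of Theorem~\ref{thm:main}, with $\eta\le\eps^2/n$ in the Poisson model (as in the table). If the event of Proposition~\ref{prop:res} and \eqref{eq:filter} hold, then so do the conclusions of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:clean} and the bound on the number of rounds use no property of the corrupted covariates. For $B\subset U\cap E$, \eqref{eq:filter} and (a) give
\begin{equation}\label{eq:badx}
\|Xv\|_B^2\le\|Xv\|_U^2-\|X^\circ v\|_{U\cap T}^2\lesssim k\lambda\|v\|^2.
\end{equation}
Lemma~\ref{lem:bad} uses the corrupted covariates only through $\|u\|_B$ and, in the Poisson and smooth models, $\|\mu\|_B$. In the smooth model $\|\mu\|_B\le V\|X\beta^*\|_B$. So \eqref{eq:badx} settles every model except Poisson.

In the Poisson model, let $t$ be the last round, and put $\beta=\beta_t$, $G=S_t\cap T$ and $B=S_t\cap E$. If $B$ is empty, Lemma~\ref{lem:clean} gives \eqref{eq:key} and we are done. Otherwise $\mu_i$ may be huge on $B$, so we compare $\beta$ with the nearby feasible point $\beta'=\beta-\Delta/n$.

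Recall from the table that $\eps=2\eps_c$, so each deletion removes at least $k/2$ clean points. By \eqref{eq:small}, the first removes a label of size $O(\rho)$, so $|y_i|\lesssim\rho$ on $S_0$. Likewise the second removes a clean index $j\in S_0$ with $|\theta_j|\lesssim\sqrt\lambda$. For $i\in B$ it follows that
\[
(1-1/e)e^{\theta_i}-y_i=\ell(y_i,\theta_i)-\ell(y_i,\theta_i-1)\le\ell(y_j,\theta_j)\le e^{\theta_j}+y_j|\theta_j|+y_j^2\le e^{O(\sqrt\lambda)}.
\]
Thus $\ell(y_i,\cdot)$ is $e^{O(\sqrt\lambda)}$-Lipschitz on $[\theta_i-1,\theta_i+1]$. By \eqref{eq:badx}, $|u_i|/n\le1$ on $B$ and $\sum_B|u_i|\lesssim k\sqrt\lambda\|\Delta\|$. Hence $L_B(\beta')-L_B(\beta)\le\eps e^{O(\sqrt\lambda)}\|\Delta\|$. By convexity, $L_G(\beta)-L_G(\beta')\ge(L_G(\beta)-L_G(\beta^*))/n$. The stopping rule and Lemma~\ref{lem:clean} now give
\[
\eps^2\ge n\eta>L_{S_t}(\beta)-L_{S_t}(\beta')\ge\kappa\|\Delta\|^2-\eps e^{O(\sqrt\lambda)}\|\Delta\|,
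\]
so $\|\Delta\|\le\eps e^{O(\sqrt\lambda)}$.
\end{proof}

In the Poisson case, Theorem~\ref{thm:sample} is asserted for the table's choice $\eps=2\eps_c$, which is also the choice in \cite[Theorem 5.2]{ADKS}.

\section{Conclusion}

The guarantees of \cite{ADKS} under label corruption all follow from inequality~\eqref{eq:key}. Its proof shows which deletion step does the work. Removing large labels suffices for the stated Poisson and smooth rates. Trimming by likelihood gives the gain when the noise is small compared with the signal, that is, when $\sigma$ is small or $m$ is large. We have not tried to find the best constant in the Poisson exponent.

\appendix

\section{Resilience of the Clean Sample}\label{app:resilience}

\begin{fact}[{\cite[Theorem 4.6.1]{Ver}}]\label{fact:sv}
Let $A$ be a $j\times d$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $K$, and let $s\ge0$. With probability at least $1-2e^{-s^2}$, every unit vector $v$ satisfies $\big|\|Av\|-\sqrt j\big|\le CK^2(\sqrt d+s)$, where $C$ is an absolute constant.
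\end{fact}

We also use the following consequence of Markov's inequality and $\binom nj\le(en/j)^j$. If $z_1,\dots,z_n\ge0$ are independent with $\E e^{z_i}\le D$, then
\begin{equation}\label{eq:top}
\Pr\Big(\max_{|Q|\le j}\sum_{i\in Q}z_i>j\log\frac{e^2Dn}{j}\Big)\le\binom njD^j\Big(\frac{e^2Dn}{j}\Big)^{-j}\le e^{-j}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Note that $d\le\eps^2n\le k$. Apart from three uses of Markov's inequality in the Poisson model, the events below fail with total probability $O(e^{-\eps^2n})\le\delta/2$.

\textbf{Covariates.} Apply Fact~\ref{fact:sv} to $X$ with $s=\eps\sqrt n$. Apply it also to each set of $j\ge k$ rows, with $s^2=2j\log(en/j)$. These applications fail with total probability at most $2e^{-\eps^2n}+\sum_{j\ge k}2e^{-j}$. Taking $j=\lfloor\gamma n\rfloor$ gives (a).

\textbf{Models with $b''\le V$.} The form of the density gives
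\[
\E[e^{s\xi_i}\mid X]=\exp\big(b(\theta_i^*+s)-b(\theta_i^*)-sb'(\theta_i^*)\big)\le e^{Vs^2/2}.
\]
Condition on an $X$ satisfying (a). For a unit vector $v$ we have $\|Xv\|^2\le2n$, so $\langle\xi,Xv\rangle>4k\sqrt V$ has probability at most $e^{-4\eps^2n}$. A union bound over a $\frac12$-net of the sphere, of size at most $5^d$, gives (b).

Averaging the last display over $s\sim N(0,1/(2V))$ gives $\E e^{\xi_i^2/(4V)}\le\sqrt2$. So \eqref{eq:top}, with $j=n$ and $j=k$, gives $\|\xi\|^2\lesssim nV$ and $\|\xi\|_Q^2\lesssim kV\lambda$ for $|Q|\le k$. The first bound gives (d), since $|\mu_i|\le V(1+|\theta_i^*|)$. The second gives (c) in the Gaussian model, where $a_i=|\xi_i|$. Together with (a), it gives (c) in the smooth model, where $a_i\le|\xi_i|+2C_1|\theta_i^*|$. In the Binomial model,
\[
\E[e^{a_i^2/(4V)}\mid X]=\sum_{y=0}^m\sqrt{f(y|\theta_i^*)}\le m+1,
\]
so \eqref{eq:top} gives (c) directly.

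\textbf{Poisson model.} For integers $p\ge1$, sub-Gaussianity gives $\E\mu_i^p=\E e^{p\theta_i^*}\le e^{O(p^2)}$. Also $\E[e^{y_i^\circ-2\mu_i}\mid X]=e^{(e-3)\mu_i}\le1$, so $\E(y_i^\circ-2\mu_i)_+^p\le p!$. Since $a_i\le3\mu_i+(y_i^\circ-2\mu_i)_+$, we get $\E a_i^p\le e^{O(p^2)}$. Moreover $\E\|X^\top\xi\|^2=n\,\E[\mu_1\|\x_1\|^2]\lesssim nd\le k^2$, by Cauchy--Schwarz in each coordinate.

Take $p=\lceil\sqrt\lambda\rceil\ge2$. By Markov's inequality, each of (b), (d) and $\sum_ia_i^p\le ne^{O(p^2)}$ holds with probability $0.999$. H\"older's inequality then gives (c):
\[
\|a\|_Q\le\sqrt k\,\Big(\frac1k\sum_{i=1}^na_i^p\Big)^{1/p}\le\sqrt k\,e^{\lambda/p+O(p)}=\sqrt k\,e^{O(\sqrt\lambda)}.\qedhere
\]
\end{proof}

\section{The Constant in the Poisson Exponent}\label{app:exponent}

This appendix is not used in the proofs above. It shows that the bound $O(\eps_c\exp(\sqrt{\log(1/\eps_c)}))$, read literally, fails even under the exact tail normalization of \cite{ADKS}.

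\begin{propo}
Consider Poisson regression with $d=1$ and $\beta^*=8$, and fix $R\ge8$. For every small $\eps_c$ there are an adversary and a symmetric design, with variance $1$ and $\Pr(x\ge t)\le e^{-t^2}$ for $t\ge0$, such that the following holds with probability tending to $1$ as $n\to\infty$. Algorithm~\ref{alg} with $\eps=2\eps_c$ and $\eta=\eps_c^2/n$ has error
\[
|\hat\beta-\beta^*|\gtrsim\eps_c\exp\big(2\sqrt{\log(1/\eps_c)}\big).
\]
\end{propo}
\begin{proof}
Put $q=\eps_c$, $s=\frac12\sqrt{\log(1/q)}$ and $M=e^{8s}$. Let $x$ equal $s$ and $-s$ with probability $5q$ each. Otherwise let it be uniform on $[-w,w]$, with $w\le\sqrt3$ chosen to make the variance $1$. The tail condition holds because $\frac12(1-t/\sqrt3)\le0.7e^{-t^2}$ for $t\ge0$, and $5q\le0.3e^{-s^2}$.

The set $H=\{i:x_i=s\}$ has $(5+o(1))qn$ points, whose clean labels are Poisson with mean $M$. For small $q$, the central limit theorem shows that each exceeds $M-\sqrt M/5$ with probability between $0.5$ and $0.58$. A label outside $H$ has bounded mean, so it does so with probability $O(e^{-M/2})\le q/100$. Hence fewer than $3qn$ clean labels exceed this level. The adversary sets the $qn$ largest labels in $H$ to $0$, and the first deletion removes all remaining labels above the level.

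The final set $S$ omits $4qn$ points, so it contains at least $qn/2$ points of $H$. All points of $S\cap H$ have $\mu_i-y_i\ge\sqrt M/5$. The variables $Z_i=\xi_ix_i\mathbf 1\{i\notin H\}$ are centered with $\E e^{|Z_i|}=O(1)$. By the law of large numbers and \eqref{eq:top}, $|\sum_SZ_i|\lesssim qn\log(1/q)$. Therefore
\[
L_S'(8)=\sum_{i\in S}(\mu_i-y_i)x_i\ge qns\sqrt M/10-O(qn\log(1/q))\ge qn\sqrt M .
\]
Since $qMs^2\le1$, we have $L_S''\le Cn$ on $[7,8]$ for an absolute constant $C$. Put $h=q\sqrt M/(2C)\le1$. Then $L_S'\ge qn\sqrt M/2$ on $[8-h,\infty)$. If $\hat\beta\ge8-h/2$, moving to $8-h$ would lower $L_S$ by at least $hqn\sqrt M/4$. For large $n$ this exceeds $n\eta=q^2$, contradicting the stopping rule. So $|\hat\beta-8|>h/2$.
\end{proof}

\end{document}
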